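# A sharp heterogeneity threshold for global asynchrony in large inhibitory networks of quadratic integrate-and-fire neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study populations of quadratic integrate-and-fire (QIF) neurons that interact through delayed inhibition, in the thermodynamic limit. For Lorentzian currents with center $\bar\eta$ and half-width $\Delta>0$, we prove that all solutions of the exact firing rate equations of one population converge to the asynchronous state, for every inhibitory strength and every delay, if and only if $\bar\eta\le\sqrt3\,\Delta$. The same constant governs networks. Suppose that the parameters of the populations lie in a compact subset of $\{\Delta>0,\ \bar\eta<\sqrt3\Delta\}$, and that the incoming weights and an exponential moment of the delays are uniformly bounded. Then, whatever the connectivity, a unique stationary state attracts all solutions exponentially. The proof rests on a sum rule for a Schrödinger operator, which bounds the response of a population to inhibition of any amplitude and time course by the largest logarithmic slope of its static transfer function. We also show that sufficiently strong inhibition restores global asynchrony in one population, for any $\bar\eta$, any $\Delta>0$ and any delay. Finally, a connectivity-independent result requires heavy tails. For Pareto-distributed currents and nonpositive initial voltages, all finite inhibitory networks converge to a unique stationary state exactly when the tail index is at most $3/2$.

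## I. INTRODUCTION

Delayed inhibition is one of the basic mechanisms by which neuronal networks generate rhythms. Simulations have long indicated that the mechanism is fragile: a moderate dispersion of the neuronal currents destroys the rhythm, and stronger coupling does not bring it back [1,2].

Populations of QIF neurons are a natural setting for this problem. With Lorentzian heterogeneity they obey exact firing rate equations (FRE) [3,4], which retain the effects of spike synchrony. Devalle, Montbrió and Pazó [5], continuing Ref. [6], analyzed these equations with a synaptic delay. From the motion of the Hopf boundaries they concluded that enough heterogeneity prevents synchronization at any inhibitory strength. They also asked what part of the dynamics a traditional, Wilson–Cowan type rate model can reproduce, and found qualitative agreement only for strongly heterogeneous inhibitory populations.

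Both conclusions rest on linearization, supported by simulations. Linear stability does not settle the matter, since the same work finds large regions where stable incoherence coexists with collective oscillations.

Related studies are also based on bifurcation analysis. For exponential synapses the Hopf bifurcation disappears at $\Delta/\bar\eta=0.1453\ldots$ [7], and distributed delays and neural fields are treated in Refs. [8–10]. Convergence to the Lorentzian manifold is known [11], but leaves open what happens on it. For a different model, the noisy leaky integrate-and-fire equation, global relaxation has been studied for weak delayed coupling [12] and for instantaneous inhibition of any strength [13]. We know of no global theorem for QIF populations that covers arbitrary inhibitory strengths and delays.

Here we prove the following results, all in the thermodynamic limit and for purely inhibitory coupling.

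- The nonlinear dynamic gain of a Lorentzian population, measured in a suitable integral sense, is bounded by its largest static gain (Theorem 1).
- If the parameters of the populations lie in a compact subset of $\{\Delta>0,\ \bar\eta<\sqrt3\Delta\}$, the network has a globally and exponentially attracting stationary state (Theorem 2). Connectivity and delays are subject only to a uniform exponential moment bound. This excludes oscillations, multistability and collective chaos.
- For the model of Ref. [5], global asynchrony holds for all inhibitory strengths and delays exactly when $\bar\eta\le\sqrt3\Delta$. Above this threshold it is recovered at strong enough inhibition, provided $\Delta>0$ (Theorem 3).
- The analogue of Theorem 2 fails for distributions with a finite moment of order $3/2$, provided some neurons are self-oscillatory. This exponent is sharp among Pareto tails, for finite networks with nonpositive initial voltages (Theorem 4).

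Section II describes the model, and Sec. III introduces the FRE and some a priori bounds. Section IV proves the gain inequality. We apply it to networks in Sec. V and to a single population in Sec. VI. Section VII treats non-Lorentzian heterogeneity, and Sec. VIII compares the results with the traditional rate model.

## II. MODEL DESCRIPTION

With the membrane time constant as the unit of time, the neurons of a population obey
$$\dot V_j=V_j^2+\eta_j-X(t).\tag{1}$$
A neuron fires when $V_j$ reaches $+\infty$, and continues from $-\infty$. The inhibition $X\ge0$ is locally integrable and common to the population.

In the thermodynamic limit the currents $\eta$ have a density $g$, and the initial voltages are drawn independently of $\eta$. The firing rate $r$ is defined by requiring that $\int_0^t r$ be the mean number of spikes per neuron in $(0,t]$. The inhibitory model of Ref. [5] is $X(t)=-Jr(t-D)$ with $J\le0$.

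Until Sec. VII the density is Lorentzian,
$$g_E(\eta)=\frac{\Delta/\pi}{|\eta-E|^2},\qquad E=\bar\eta+i\Delta,\quad\Delta>0.\tag{2}$$
Under constant inhibition $X$ the stationary rate is $\Phi(\bar\eta-X)$, where
$$\Phi(I)=\frac1\pi\operatorname{Re}\sqrt{I+i\Delta},\qquad \frac{\Phi'(I)}{\Phi(I)}=\frac1{2|I+i\Delta|}.\tag{3}$$
Square roots are always principal.

We define the *static gain* $G$, and its largest square above a level $m\ge0$, by
$$G(\lambda)=\left|\frac{d\log\Phi(\bar\eta-\lambda)}{d\log\lambda}\right|=\frac{\lambda}{2|\lambda-E|},\qquad \theta(E,m)=\sup_{\lambda\ge m}G(\lambda)^2.\tag{4}$$
Write $\eta_+=\max(\eta,0)$. Minimizing $|1-E/\lambda|$ over $\lambda>0$ gives
$$\frac14\le\theta(E,m)\le\theta(E,0)=\frac14\left(1+\frac{\bar\eta_+^2}{\Delta^2}\right).\tag{5}$$
Thus $\theta(E,0)<1$ exactly when $\bar\eta<\sqrt3\Delta$.

## III. FIRING RATE EQUATIONS

### A. One population

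The FRE for the rate $r$ and the mean voltage $v$ are [3,5]
$$\dot r=\frac\Delta\pi+2rv,\qquad \dot v=v^2+\bar\eta-\pi^2r^2+Jr(t-D).\tag{6}$$
Put $y=\pi r$ and $w=v+iy$. For a general inhibition $X$ the equations become
$$\dot w=w^2+E-X(t).\tag{7}$$
For constant $X=X^*$, the only fixed point with $y>0$ is $w^*=v^*+iy^*=-\sqrt{X^*-E}$. It satisfies $y^*=\pi\Phi(\bar\eta-X^*)$.

The classical substitution $w=-\dot z/z$ turns Eq. (7) into
$$-\ddot z+X(t)z=Ez.\tag{8}$$
This is a Schrödinger equation in which the inhibition is the potential and $E$ is a complex energy. (See Ref. [14] for a recent use of the correspondence with real energy.) Since $y|z|^2=-\operatorname{Im}(\dot z\bar z)$ and $\dot y=2vy+\Delta$, we have
$$\frac{d}{dt}\left(y|z|^2\right)=\Delta|z|^2,\qquad 2v=\frac{\dot y}{y}-\frac\Delta y.\tag{9}$$
If $y(0)\ge0$, the first identity shows that $z$ never vanishes for $t>0$. Hence $w$ exists for all $t>0$, and $y>0$.

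### B. Networks

Let the populations be labeled by the points $x$ of a measurable space $\Lambda$. We consider
$$\dot w_x=w_x^2+E_x-X_x(t),\qquad X_x(t)=\int y_{x'}(t-s)\,W_x(dx',ds).\tag{10}$$
Here $W_x$ is a positive measure on $\Lambda\times[0,\infty)$, which gives the inhibition that $x$ receives from $x'$ with delay $s$. Both $E_x=\bar\eta_x+i\Delta_x$ and $W_x$ depend measurably on $x$. We assume:

**(H1)** The $E_x$ lie in a compact subset of the open upper half-plane.

**(H2)** $\sup_x\int e^{\beta s}\,W_x(dx',ds)<\infty$ for some $\beta>0$.

No symmetry or smallness of the coupling is required. Hypothesis (H2) covers any finite network with fixed or gamma-distributed delays and exponential or alpha-function synapses. It also covers neural fields with uniformly bounded total weights and delays. Equations (6) are the case of a single label, with $W=K\delta_D$ and $K=-J/\pi$.

A *solution* is a jointly measurable family of locally absolutely continuous functions $w_x$ on $[0,\infty)$ that satisfy Eq. (10) almost everywhere, with $\operatorname{Im}w_x(0)\ge0$. Its history $y_x(t)\ge0$, $t<0$, is required to satisfy
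$$H:=\sup_x\ \sup_{t\le-1}\int_t^{t+1}y_x<\infty .$$
A *stationary state* is a solution that is constant in time, history included.

### C. Relation with the spiking model, and a priori bounds

Part (a) of the next lemma is essentially known [3,11]. We include a proof because it yields part (b) and is used again in Sec. VII.

**Lemma 1.** *Let $X\ge0$ be locally integrable.*

*(a) Let all neurons start at $V_0\in\mathbb R$, and let $w$ solve Eq. (7) with $w(0)=V_0$. Then $r=y/\pi$. For $t>0$ the voltages have a Lorentzian distribution with center $v(t)$ and half-width $y(t)$.*

*(b) Every solution of Eq. (7) with $y(0)\ge0$ satisfies*
$$\int_t^{t+1}y\le\pi+|E|^{1/2}\qquad(t\ge0).\tag{11}$$

*Proof.* (a) Let $z(t;\zeta)$ solve Eq. (8) at energy $\zeta$, with $z(0)=1$ and $\dot z(0)=-V_0$. For real $\zeta=\eta$, its zeros in $t$ are the spikes of the neuron with current $\eta$.

Fix $t>0$. By Sturm–Liouville theory [15], $z(t;\cdot)$ is entire of order at most $1/2$, with simple real zeros $\lambda_1<\lambda_2<\cdots$. The number of spikes in $(0,t]$ is $\#\{n:\lambda_n\le\eta\}$. For $\zeta_0<\lambda_1$, Hadamard's theorem gives
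$$\exp\left(-\int_0^tw(s;\zeta)\,ds\right)=z(t;\zeta)=z(t;\zeta_0)\prod_n\frac{\lambda_n-\zeta}{\lambda_n-\zeta_0}.\tag{12}$$
Follow the argument continuously from $\zeta_0$, where $w$ is real, to $E$. This gives
$$\int_0^ty=-\sum_n\arg(\lambda_n-E)=\pi\sum_n\int_{\lambda_n}^\infty g_E,$$
which is $\pi$ times the mean spike count.

Next let $f$ be continuous on $\mathbb R\cup\{\infty\}$, with bounded harmonic extension $\tilde f$. The function $\zeta\mapsto\tilde f(w(t;\zeta))$ is bounded and harmonic, with boundary values $f(V(t;\eta))$. Hence $\int f(V(t;\eta))g_E(\eta)\,d\eta=\tilde f(w(t;E))$, which is the claim about voltages.

(b) Since $X\ge0$, Sturm comparison shows that a neuron fires at most $1+\sqrt{\eta_+}/\pi$ times in a unit interval. Also $\int\sqrt{\eta_+}\,g_E=\operatorname{Re}\sqrt E$. Together with (a), this proves Eq. (11) for real $w(0)$.

For $t>0$, $w(t)$ is a Möbius function of $w(0)$. By Eq. (9) it is finite on the closed upper half-plane, infinity included. It is therefore the Poisson average of its values at real $w(0)$, and Eq. (11) follows in general. ∎

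In particular, solutions of Eqs. (6) with $J\le0$ and nonnegative initial rate are global. Indeed, Eq. (11) keeps $X$ integrable on bounded intervals, and then $z$ cannot vanish.

**Lemma 2.** *Let $E$ range over a compact subset of the open upper half-plane. Consider inputs $X\ge0$ with $\int_t^{t+1}X\le M$ for all $t$.*

*(a) There is a compact subset $\mathcal C$ of the open upper half-plane such that $y(t)\ge0$ implies $w(t+1)\in\mathcal C$.*

*(b) There are $C,c>0$ such that any two solutions $w,\tilde w$ with inputs $X,\tilde X$ that remain in $\mathcal C$ on $[a,t]$ satisfy*
$$|w-\tilde w|(t)\le Ce^{-c(t-a)}|w-\tilde w|(a)+C\int_a^te^{-c(t-s)}|X-\tilde X|(s)\,ds.\tag{13}$$

*Proof.* (a) Normalize $|z(t)|^2+|\dot z(t)|^2=1$. Gronwall's inequality gives $|z|,|\dot z|\le C$ on $[t,t+1]$.

Let $\varepsilon$ be the maximum of $|z|$ on this interval. Then $\dot z$ varies by at most $(M+|E|)\varepsilon$, so $|\dot z(t)|\le(2+M+|E|)\varepsilon$. The normalization therefore bounds $\varepsilon$ from below. Since $|\dot z|\le C$, we obtain $\int_t^{t+1}|z|^2\ge c_0>0$.

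By Eq. (9), at time $t+1$ we have $\Delta c_0\le y|z|^2\le|z||\dot z|$. Thus $y\ge\Delta c_0/C^2$ and $|w|\le C^2/(\Delta c_0)$.

(b) The difference obeys $\frac d{dt}(w-\tilde w)=(w+\tilde w)(w-\tilde w)-(X-\tilde X)$. By Eq. (9),
$$\exp\int_s^tv=\sqrt{\frac{y(t)}{y(s)}}\,\exp\left(-\frac\Delta2\int_s^t\frac1y\right)\le Ce^{-c(t-s)/2},$$
and likewise for $\tilde v$. Variation of constants gives Eq. (13). ∎

For a solution of the network, Eq. (11), the bound $H$ and (H2) give a uniform bound on $\int_t^{t+1}X_x$. Hence $w_x(t)\in\mathcal C$ for all $x$ and all $t\ge1$.

## IV. RESPONSE OF A POPULATION TO TIME-DEPENDENT INHIBITION

We measure relative deviations with the convex function
$$\varphi(Y)=Y+\frac1Y-2=\frac{(Y-1)^2}{Y},\qquad Y>0.\tag{14}$$

**Theorem 1.** *Let $\Delta>0$ and $X^*\ge m>0$. Let $X:\mathbb R\to[m,\infty)$ be locally integrable and equal to $X^*$ outside a bounded interval $[a,b]$. Let $w$ solve Eq. (7), with $w=w^*$ for $t\le a$. Put $Y=y/y^*$, $Z=X/X^*$ and $\theta=\theta(E,m)$. Then*
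$$\int_{\mathbb R}\varphi(Y)\,dt\le\theta\int_{\mathbb R}\varphi(Z)\,dt.\tag{15}$$
*More precisely, let $\dot U=\sqrt{X^*}\,(Z-U^2)$, with $U=1$ for $t\le a$. Then*
$$\int_{\mathbb R}\varphi(Y)\,dt\le\theta\int_{\mathbb R}\left[\varphi(Z)-\varphi(U)^2\right]dt.\tag{16}$$

No smaller constant works for all $X^*\ge m$. To see this, take $Z=1+\varepsilon$ on $[a,b]$, and let $b-a\to\infty$ and then $\varepsilon\downarrow0$. The ratio of the two integrals in Eq. (15) tends to $G(X^*)^2$.

The idea of the proof is to move the energy from $E$ to $0$. This point lies below the potential, so Eq. (8) no longer oscillates there and elementary estimates suffice. The following lemma controls the cost of the move.

**Lemma 3.** *Let $f$ be holomorphic on $\mathbb C\setminus[m,\infty)$ and real on $(-\infty,m)$, with $\operatorname{Im}f\ge0$ in the upper half-plane. Then, for real $\zeta_0<m$,*
$$\frac{\operatorname{Im}f(E)}{\Delta}\le f'(\zeta_0)\,\sup_{\lambda\ge m}\frac{(\lambda-\zeta_0)^2}{|\lambda-E|^2}.$$

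*Proof.* The Herglotz–Nevanlinna representation and Stieltjes inversion [15] give
$$f(\zeta)=A_0+A_1\zeta+\int_{[m,\infty)}\left(\frac1{\lambda-\zeta}-\frac\lambda{1+\lambda^2}\right)d\mu(\lambda),$$
with $A_0$ real, $A_1\ge0$ and $\mu\ge0$. Therefore
$$\frac{\operatorname{Im}f(E)}\Delta=A_1+\int\frac{d\mu}{|\lambda-E|^2},\qquad f'(\zeta_0)=A_1+\int\frac{d\mu}{(\lambda-\zeta_0)^2}.$$
The supremum is at least $1$, as is seen by letting $\lambda\to\infty$. The claim follows. ∎

*Proof of Theorem 1.* Integrals without limits are over $t\in\mathbb R$.

*Step 1: analytic dependence on the energy.* For $\zeta\in\mathbb C\setminus[m,\infty)$, put $\kappa=\sqrt{X^*-\zeta}$, so that $\operatorname{Re}\kappa>0$. Let $z(t;\zeta)$ solve Eq. (8) at energy $\zeta$, with $z=e^{\kappa t}$ for $t\le a$. Integration by parts gives
$$\dot z(t)\,\bar z(t)=\int_{-\infty}^t\left(|\dot z|^2+(X-\zeta)|z|^2\right)ds.\tag{17}$$
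The right side has nonzero imaginary part if $\zeta$ is not real, and is positive if $\zeta<m$. Hence $z$ never vanishes.

For $t\ge b$ we have $z=C_+(\zeta)e^{\kappa t}+C_-(\zeta)e^{-\kappa t}$. Here $C_+\ne0$, since otherwise the left side of Eq. (17) would tend to zero as $t\to\infty$ and the right side would not.

It follows that $w(t;\zeta)=-\dot z/z$ is holomorphic in $\zeta$. Moreover, $w+\kappa$ vanishes for $t\le a$ and decays exponentially as $t\to\infty$, locally uniformly in $\zeta$. The function
$$F(\zeta)=2\kappa\int\bigl(w(t;\zeta)+\kappa\bigr)\,dt$$
is thus holomorphic on $\mathbb C\setminus[m,\infty)$ and real on $(-\infty,m)$.

*Step 2: the sum rule.* At $\zeta=E$ we have $\kappa=-w^*$, so
$$\operatorname{Im}F(E)=-2v^*\int(y-y^*)-2y^*\int(v-v^*).$$
Since $2v^*=-\Delta/y^*$, the first term is $\Delta\int(Y-1)$. By Eq. (9) and $\int\dot y/y=0$, the second is $\Delta\int(1/Y-1)$. Hence
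$$\operatorname{Im}F(E)=\Delta\int\varphi(Y).\tag{18}$$
This computation holds at every point of the upper half-plane, so $\operatorname{Im}F\ge0$ there. Lemma 3 with $\zeta_0=0$, together with Eq. (4), gives
$$\int\varphi(Y)\le4\theta\,F'(0).\tag{19}$$

*Step 3: the derivative at zero energy.* Put $u=-w(\cdot\,;0)$ and $p=\partial_\zeta w(\cdot\,;0)$. By Eq. (17), $u>0$. Equation (7) and its derivative in the energy read
$$\dot u=X-u^2,\qquad\dot p=1-2up.$$
With $u^*=\sqrt{X^*}$, the function $U=u/u^*$ is the one in the statement. The function $P=2u^*p$ satisfies $\dot P=2u^*(1-UP)$. Both equal $1$ for $t\le a$. Both tend to $1$ exponentially as $t\to\infty$, by Step 1 and Cauchy's estimate.

Since $d\kappa/d\zeta=-1/(2\kappa)$, differentiating $F$ gives
$$F'(0)=\int(U-1)+\int(P-1).$$
Now $\int(P-UP^2)=(2u^*)^{-1}\int P\dot P=0$, and $2P-UP^2\le1/U$. Therefore
$$\int(P-1)=\int(2P-UP^2-1)\le\int\left(\frac1U-1\right),$$
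and so
$$F'(0)\le\int\varphi(U).\tag{20}$$

*Step 4: comparison with the input.* By convexity of $\varphi$,
$$\varphi(Z)\ge\varphi(U^2)+(1-U^{-4})(Z-U^2)=\varphi(U^2)+\frac1{u^*}\frac d{dt}\left(U+\frac1{3U^3}\right).$$
The last term integrates to zero. Since $\varphi(U^2)=4\varphi(U)+\varphi(U)^2$, we obtain
$$4\int\varphi(U)\le\int\left[\varphi(Z)-\varphi(U)^2\right].$$
With Eqs. (19) and (20), this proves Eq. (16), and hence Eq. (15). ∎

Identity (18) is the analogue, for localized perturbations, of formulas of Johnson and Moser [16] and Kotani [17] for the means of $y$ and $1/y$ with ergodic potentials. Deift and Simon [18] combined those formulas to estimate rotation numbers. Comparing a spectral integral with an integral of the potential is the general strategy of sum rules [19].

## V. NETWORKS OF INHIBITORY POPULATIONS

### A. Global convergence

**Theorem 2.** *Assume (H2), and let the $E_x$ lie in a compact subset of $\{\Delta>0,\ \bar\eta<\sqrt3\Delta\}$. Then Eq. (10) has a unique stationary state $w^*_x$, and every solution satisfies*
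$$\sup_x|w_x(t)-w_x^*|^2\le Ce^{-\gamma t}\qquad(t\ge1).$$
*The constants $C,\gamma>0$ depend only on the compact set, on $\beta$ and the bound in (H2), and on the bound $H$ for the history.*

The theorem is not confined to Lorentzian initial voltages. Let the initial voltages of each population have any distribution on $\mathbb R$ that is independent of $\eta$. Include $V_0$ in the label $x$, and average over it in $W_x$. By Lemma 1(a), the spiking model then solves Eq. (10).

Consequently its firing rates converge exponentially, and so do its voltage distributions, in total variation. This covers a fully synchronized initial state. Including $E$ in the label in the same way covers every density $g$ that is a mixture of Lorentzians from the compact set.

We deduce Theorem 2 from a statement that is also needed in Sec. VI. Adding one constant $X^0\ge0$ to both $E_x$ and $X_x$ does not change Eq. (10). We may therefore allow inputs of the form $X_x=X^0+\int y_{x'}(t-s)\,W_x$.

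**Proposition 1.** *Assume (H1) and (H2). Let $m>0$ satisfy $\theta:=\sup_x\theta(E_x,m)<1$, and suppose that there is a stationary state with $X_x^*\ge m$ for all $x$. Let a solution satisfy $X_x(t)\ge m$ for all $x$ and all $t\ge t_1$, where $t_1\ge1$. Then $\sup_x|w_x(t)-w_x^*|^2\le Ce^{-\gamma t}$ for $t\ge t_1$, with $\gamma>0$.*

*Proof.* The argument follows the small-gain principle [20]. Put
$$Y_x=y_x/y_x^*,\qquad Z_x=X_x/X_x^*,\qquad d_x=|w_x-w_x^*|^2.$$
We omit $x$ when it is fixed. All constants are independent of $x$ and of the times $a,b$ below. We enlarge $\mathcal C$ so that Lemma 2 also applies to the stationary state and to inputs obtained by splicing $X$ with $X^*$.

*Step 1: arbitrary initial states.* Let $t_1\le a\le b$. Let $\tilde w$ be the solution in Theorem 1 whose input is $X$ on $[a,b]$ and $X^*$ elsewhere. By Eq. (13),
$$|w-\tilde w|(t)\le Ce^{-c(t-a)}\sqrt{d(a)}\qquad(a\le t\le b).$$
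The function $\sqrt\varphi$ is Lipschitz on compact subsets of $(0,\infty)$. Minkowski's inequality and Eq. (15) therefore give, for any fixed $\theta_1\in(\theta,1)$,
$$\int_a^b\varphi(Y)\le\theta_1\int_a^b\varphi(Z)+C\,d(a).\tag{21}$$

Next apply Eq. (13) to $w$ and $w^*$. We have $|Z-1|=\sqrt{Z\varphi(Z)}$, and the integrals of $Z$ over unit intervals are bounded. The Cauchy–Schwarz inequality yields
$$d(t)\le Ce^{-c(t-t_1)}+C\int_{t_1}^te^{-c(t-s)}\varphi(Z(s))\,ds.\tag{22}$$

*Step 2: exponential weights.* Let $0<\gamma\le\frac12\min(c,\beta)$. For any $f\ge0$,
$$\int_{t_1}^be^{\gamma t}f=e^{\gamma t_1}\int_{t_1}^bf+\gamma\int_{t_1}^be^{\gamma a}\left(\int_a^bf\right)da.$$
Apply this identity to both sides of Eq. (21). By Eq. (22), $\int_{t_1}^be^{\gamma a}d(a)\,da\le C+C\int_{t_1}^be^{\gamma t}\varphi(Z)$. We obtain
$$\int_{t_1}^be^{\gamma t}\varphi(Y)\le(\theta_1+C_1\gamma)\int_{t_1}^be^{\gamma t}\varphi(Z)+C,\tag{23}$$
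with $C_1$ independent of $\gamma$.

*Step 3: the synapses.* Define $\Pi_x(dx',ds)=y^*_{x'}W_x(dx',ds)/X_x^*$. Then
$$Z_x(t)=\frac{X^0}{X_x^*}+\int Y_{x'}(t-s)\,\Pi_x(dx',ds),$$
and the weights on the right have total mass one. By (H2), $\int e^{\gamma s}\,\Pi_x\le1+C_2\gamma$, with $C_2$ independent of $\gamma$.

Let $\hat Y$ equal $Y$ at times $t\ge t_1$ and $1$ at earlier times, and let $\hat Z$ be the corresponding average. Put
$$S(b)=\sup_x\int_{t_1}^be^{\gamma t}\varphi(Y_x).$$
This is finite because $w_x(t)\in\mathcal C$ for $t\ge1$. Jensen's inequality and $\varphi(1)=0$ give
$$\int_{t_1}^be^{\gamma t}\varphi(\hat Z_x)\le(1+C_2\gamma)S(b).$$

The discarded past has a bounded effect. By Eq. (11) and the bound on the history,
$$\int_{t_1}^\infty e^{\gamma t}|Z_x-\hat Z_x|\,dt\le\int e^{\gamma(t_1+s)}\left(\int_{t_1-s}^{t_1}(Y_{x'}+1)\right)\Pi_x(dx',ds)\le C\int(1+s)e^{\gamma s}\,\Pi_x\le C.$$
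For $t\ge t_1$, both $Z_x$ and $\hat Z_x$ exceed a positive constant, and $\varphi$ is Lipschitz above any positive constant. Hence
$$\int_{t_1}^be^{\gamma t}\varphi(Z_x)\le(1+C_2\gamma)S(b)+C.\tag{24}$$

*Step 4: closing the loop.* Equations (23) and (24) give
$$S(b)\le(\theta_1+C_1\gamma)(1+C_2\gamma)S(b)+C.$$
For small $\gamma$ the coefficient is less than one, so $S(b)$ is bounded as $b\to\infty$. By Eq. (24), $\int_{t_1}^\infty e^{\gamma t}\varphi(Z_x)\le C$. Equation (22) then gives $d_x(t)\le Ce^{-\gamma t}$. ∎

### B. Proof of Theorem 2

Choose $m>0$ so small that the points $E_x+m$ still lie in a compact subset of $\{\Delta>0,\ \bar\eta<\sqrt3\Delta\}$. Add $X^0=m$ to $E_x$ and $X_x$, keeping the same notation. Now $X_x\ge m$ at all times, and $\theta=\sup_x\theta(E_x,m)<1$ by Eq. (5).

Write $\xi_x=\log y_x$, and let $\Phi_x$ be the function (3) with $\Delta=\Delta_x$. Stationary states correspond to bounded measurable fixed points of
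$$(T\xi)_x=\log\left[\pi\Phi_x\bigl(\bar\eta_x-X_x[\xi]\bigr)\right],\qquad X_x[\xi]=m+\int e^{\xi_{x'}}W_x(dx',ds).$$
The map $\xi\mapsto\log X[\xi]$ is $1$-Lipschitz in the supremum norm. By Eq. (4), $T$ is a contraction with constant $\sqrt\theta$. Thus there is exactly one stationary state.

Proposition 1 applies to every solution, with $t_1=1$. The constants in its proof involve only the quantities listed in the theorem. ∎

## VI. BOUNDARIES OF INCOHERENCE FOR A SINGLE POPULATION

We return to Eqs. (6), with $\Delta>0$, $J\le0$ and $D\ge0$. Initial data consist of a continuous history $r\ge0$ on $[-D,0]$ and any real $v(0)$. Since $\Phi$ is increasing, there is exactly one fixed point with $r>0$. This is the incoherent, or asynchronous, state.

**Theorem 3.**

*(a) If $\bar\eta\le\sqrt3\Delta$, every solution converges to the incoherent state, for all $J\le0$ and $D\ge0$. The convergence is exponential if $\bar\eta<\sqrt3\Delta$.*

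*(b) If $\bar\eta>\sqrt3\Delta$, there are $J<0$ and*
$$0<D_0<\frac{\pi}{\sqrt{2(\bar\eta-\sqrt3\Delta)}}$$
*such that incoherence is linearly unstable for all $D>D_0$. Nonconstant periodic solutions bifurcate from it at $D=D_0$.*

*(c) For any $\bar\eta$ and any $D\ge0$, every solution converges exponentially to the incoherent state if*
$$J\le-64\pi\,\frac{(\bar\eta^2+\Delta^2)^{7/4}}{\Delta^3}.$$

### A. Convergence up to the threshold

*Proof of (a).* For $\bar\eta<\sqrt3\Delta$ this is Theorem 2, and for $J=0$ it follows from Eq. (13). Let $\bar\eta=\sqrt3\Delta$ and $J<0$, and put $a=1+D$.

For $t\ge a$, the input $X=Ky(t-D)$ is bounded, Lipschitz and bounded away from zero. Choose $m>0$ below both $X^*$ and $\inf_{t\ge a}X$. By Eq. (5), $\theta(E,m)\le1$.

For $b>a$, take $\tilde w$ as in Step 1 of Proposition 1, and put $\tilde Y=\tilde y/y^*$. Since $Z(t)=Y(t-D)$ and $|Y-\tilde Y|\le Ce^{-c(t-a)}$ on $[a,b]$,
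$$\int_a^b\varphi(Z)\le\int_a^b\varphi(\tilde Y)+C.$$
On the other hand, Eq. (16) gives
$$\int_a^b\varphi(\tilde Y)+\int_a^b\varphi(U)^2\le\int_a^b\varphi(Z).$$
On $[a,b]$, the function $U$ solves $\dot U=\sqrt{X^*}(Z-U^2)$ with $U(a)=1$, and this problem does not involve $b$. Its solution on $[a,\infty)$ therefore satisfies $\int_a^\infty\varphi(U)^2\le C$.

This solution stays between two positive constants, and both $U$ and $\dot U$ are Lipschitz. Barbalat's lemma gives first $U\to1$ and then $\dot U\to0$. Thus $Z\to1$, and Eq. (13) gives $w\to w^*$. ∎

### B. Oscillations beyond the threshold

*Proof of (b).* Put $\omega=(2\Delta/\sqrt3)^{1/2}$ and $\delta=2(\bar\eta-\sqrt3\Delta)>0$. Choose $X^*=\bar\eta+\Delta/\sqrt3$. Then
$$v^*=-\frac{\sqrt3}2\,\omega,\qquad y^*=\frac\omega2,\qquad 2X^*=4\omega^2+\delta.$$
This is the incoherent state for $J=-\pi X^*/y^*$. Its characteristic equation, $(\sigma-2v^*)^2+4y^{*2}+2X^*e^{-\sigma D}=0$, becomes
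$$Q(\sigma)+(4\omega^2+\delta)e^{-\sigma D}=0,\qquad Q(\sigma)=\sigma^2+2\sqrt3\,\omega\sigma+4\omega^2.\tag{25}$$

For $\Omega>0$, the quantity
$$|Q(i\Omega)|^2=\Omega^4+4\omega^2\Omega^2+16\omega^4$$
is strictly increasing and smaller than $(\Omega^2+4\omega^2)^2$. So $|Q(i\Omega)|=4\omega^2+\delta$ has exactly one positive solution $\Omega_0$, and $\Omega_0>\sqrt\delta$.

The only possible roots on the imaginary axis are therefore $\pm i\Omega_0$. Since $\arg Q(i\Omega_0)\in(0,\pi)$, they occur at $D=D_0+2\pi n/\Omega_0$, $n\ge0$, where
$$D_0=\frac{\pi-\arg Q(i\Omega_0)}{\Omega_0}\in\left(0,\frac\pi{\sqrt\delta}\right).$$

These roots are simple, because $\operatorname{Im}(Q'/Q)(i\Omega)=-\frac d{d\Omega}\log|Q(i\Omega)|\ne0$. Implicit differentiation gives $(d\sigma/dD)^{-1}=-(Q'/Q+D)/\sigma$, so at each crossing
$$\operatorname{Re}\left(\frac{d\sigma}{dD}\right)^{-1}=\frac1{\Omega_0}\,\frac d{d\Omega}\log|Q(i\Omega)|\Big|_{\Omega_0}>0.$$
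All crossings are into the right half-plane. Roots of a retarded equation can leave that half-plane only through the imaginary axis, so incoherence is unstable for every $D>D_0$.

At $D_0$ a simple pair crosses transversally and no other root lies on the axis. The Hopf theorem for delay equations [21] gives the periodic solutions. ∎

Parts (a) and (b) locate the edge of the inhibitory oscillation region in Fig. 11 of Ref. [5], where $D=1$. No oscillation, of any amplitude, exists for $\bar\eta\le\sqrt3\Delta$. Incoherence is unstable for some $J<0$ as soon as $\bar\eta\ge\sqrt3\Delta+\pi^2/2$. The gap between these bounds does not grow with $\Delta$.

### C. Strong inhibition

*Proof of (c).* By (a) we may assume $\bar\eta>0$. Put $\bar y=2|E|^{3/2}/\Delta$. In terms of $K=-J/\pi$, the hypothesis reads $K\ge32|E|^2\bar y/\Delta^2$.

We first show that $\limsup y\le\bar y$. Fix $t>a=1+D$. Let $\tilde w(t;\zeta)$ be the function constructed in Step 1 of Theorem 1, for the input equal to $X$ on $[a,t]$ and to $X^*$ elsewhere. By Eq. (17), Lemma 3 applies to $\zeta\mapsto\tilde w(t;\zeta)$.

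Take $\zeta_0=-|E|$. The supremum in Lemma 3 is at most $|E-\zeta_0|^2/\Delta^2\le4|E|^2/\Delta^2$. At this energy, $u=-\tilde w$ and $p=\partial_\zeta\tilde w$ satisfy
$$\dot u=X+|E|-u^2,\qquad\dot p=1-2up.$$
The inequalities $u\ge|E|^{1/2}$ and $p\le\frac12|E|^{-1/2}$ hold at time $a$ and are preserved. Lemma 3 thus gives $\operatorname{Im}\tilde w(t;E)\le\bar y$. By Eq. (13), $\limsup y\le\bar y$.

Let $B=(\bar y^2+K\bar y)^{1/2}$. Since $\bar\eta>0$, we have $\dot v\ge v^2-B^2$ for all large $t$, and hence $\liminf v\ge-B$. The equation $\dot y=2vy+\Delta$ then gives $\liminf y\ge\Delta/(2B)$. As $K\ge\bar y$, we have $B^2\le2K\bar y$, and therefore
$$\liminf X\ge\frac{K\Delta}{2B}\ge\Delta\sqrt{\frac K{8\bar y}}\ge2|E|.$$
This holds for every solution, including the stationary one.

Choose $m=\bar\eta+|E|<2|E|$. For $\lambda\ge m$,
$$G(\lambda)\le\frac{\lambda}{2(\lambda-\bar\eta)}\le\frac{\bar\eta+|E|}{2|E|}<1.$$
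Proposition 1 now gives exponential convergence. ∎

For identical neurons, Ref. [5] finds tongues of partial synchrony that reach very negative $J$. By part (c), once $\Delta>0$ all inhibitory collective oscillations are confined to a bounded range of $J$, independent of the delay. We have not optimized that bound.

## VII. POPULATIONS WITH NON-LORENTZIAN HETEROGENEITY

For a general density $g$, the stationary rate under inhibition $X$ is
$$R(X)=\frac1\pi\int\sqrt{(\eta-X)_+}\;g(\eta)\,d\eta.$$
Consider finitely many populations with this density. Let
$$X_i(t)=\sum_j\int r_j(t-s)\,k_{ij}(ds),$$
where the $k_{ij}$ are positive measures on $[0,\infty)$ with finite masses $K_{ij}$. Stationary rates solve $r_i=R(\sum_jK_{ij}r_j)$.

**Theorem 4.**

*(a) Suppose that $0<\int\eta_+^{3/2}g<\infty$, or that $g$ is Lorentzian with $\bar\eta>\sqrt3\Delta$. Then two mutually inhibiting populations have more than one stationary state for some coupling strength.*

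*(b) Suppose that*
$$g(\eta)=A(\eta+\eta_0)^{-1-\alpha}\quad\text{for }\eta>0,\qquad A,\eta_0>0,\quad\tfrac12<\alpha\le\tfrac32,\tag{26}$$
*with $g$ arbitrary on $\eta\le0$. Then every finite inhibitory network has a unique vector of stationary rates. The rates converge to it whenever their history is bounded and the initial voltages are nonpositive and independent of $\eta$.*

For $\alpha>3/2$, a density of the form (26) falls under (a), so the exponent $3/2$ is sharp. The condition $\alpha>1/2$ only makes the rate finite. Part (a) includes Gaussians of every width.

*Proof.* (a) Put $h(X)=XR(X)$. In the first case $h$ is continuous, vanishes at $0$, and is positive for small $X>0$. Moreover $h(X)\le\pi^{-1}\int_X^\infty\eta^{3/2}g\to0$ as $X\to\infty$. In the second case $d\log h/d\log X=1-G(X)$ changes sign.

In both cases $h(X_1)=h(X_2)>0$ for some $X_1\ne X_2$. Take $K_{11}=K_{22}=0$ and
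$$K_{12}=K_{21}=\frac{X_1}{R(X_2)}=\frac{X_2}{R(X_1)}.$$
Then $(R(X_1),R(X_2))$ and $(R(X_2),R(X_1))$ are distinct stationary states.

(b) Let $V_0\le0$. Neurons with $\eta\le0$ then never fire, so all $\lambda_n$ in Eq. (12) are positive. A beta integral gives, for $\eta>0$,
$$g(\eta)=\int_{\eta_0}^\infty\frac{\nu(d\ell)}{(\eta+\ell)^3},\qquad\nu(d\ell)=A'(\ell-\eta_0)^{1-\alpha}\,d\ell,$$
with $A'>0$.

The mean spike count is $\sum_n\int_{\lambda_n}^\infty g=\frac12\int\sum_n(\lambda_n+\ell)^{-2}\,\nu(d\ell)$. Taking two derivatives of the logarithm of Eq. (12) at $\zeta=-\ell$, we find
$$r(t)=\int q(t;\ell)\,\nu(d\ell),\qquad q=\tfrac12\,\partial_\zeta^2w\big|_{\zeta=-\ell}.$$
For distributed initial voltages, this expression is averaged over $V_0$.

With $u=-w$ and $p=\partial_\zeta w$ at the same energy,
$$\dot u=X+\ell-u^2,\qquad\dot p=1-2up,\qquad\dot q=p^2-2uq,\tag{27}$$
where $u(0)=-V_0\ge0$ and $p(0)=q(0)=0$. Increasing $X$ or $u(0)$ increases $u$ and decreases $p$ and $q$. For constant $X$, $q$ tends to $\frac18(X+\ell)^{-3/2}$. The $\nu$-integral of this limit is
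$$R(X)=A''(X+\eta_0)^{1/2-\alpha},\qquad A''>0.$$
Comparison with the case $X=0$, $V_0=0$, followed by a rescaling of time, gives $0\le q\le C\ell^{-3/2}$ for all $t\ge0$. This bound is $\nu$-integrable, so the rates are bounded.

Let $r_i^+$ and $r_i^-$ be the upper and lower limits of $r_i(t)$ as $t\to\infty$, and put $X_i^\pm=\sum_jK_{ij}r_j^\pm$. Comparison in Eq. (27) and Fatou's lemma give
$$0<R(X_i^+)\le r_i^-\le r_i^+\le R(X_i^-).\tag{28}$$
Suppose that $\rho=\max_ir_i^+/r_i^->1$. Then $X_i^+\le\rho X_i^-$, and for every $i$
$$\frac{r_i^+}{r_i^-}\le\left(\frac{\eta_0+\rho X_i^-}{\eta_0+X_i^-}\right)^{\alpha-1/2}<\rho.$$
This is a contradiction. So the rates converge, and by Eq. (28) the limit is stationary.

The componentwise maximum and minimum of two stationary vectors also satisfy Eq. (28). The same argument therefore proves uniqueness. ∎

## VIII. CONCLUSIONS AND DISCUSSION

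For Lorentzian QIF populations, the inability of inhibition to overcome heterogeneity is a global property with an exact threshold, $\Delta/\bar\eta=1/\sqrt3$. Beyond this level of heterogeneity, no inhibitory connectivity or delay distribution allowed by Theorem 2 can sustain a collective rhythm or a second stationary state. The threshold is optimal over all synaptic kernels. A particular kernel may lose its oscillations earlier, as the linear analysis of Ref. [7] suggests for exponential synapses.

The results also make precise the agreement observed in Ref. [5] with the traditional model
$$\dot r=-r+\Phi\bigl(\bar\eta+Jr(t-D)\bigr).$$
That model responds monotonically to its input, so the classical comparison with a one-dimensional map [22] gives the inequalities (28). They force convergence when $\bar\eta\le\sqrt3\Delta$, because then $G\le1$ with equality at no more than one point. When $\bar\eta>\sqrt3\Delta$, some fixed point has $G>1$ and is destabilized by a long delay. The heuristic model and the spiking population therefore have exactly the same threshold for global asynchrony at all couplings and delays.

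For the Lorentzian spiking population, monotonicity cannot explain this coincidence. The linear response of $y/y^*$ to $X/X^*$ has the kernel $-(X^*/y^*)e^{2v^*t}\sin(2y^*t)$, which changes sign because of transient spike synchrony. At the threshold, and at the fixed point used in Sec. VI B, the integral of its absolute value is $\coth(\sqrt3\pi/2)>1$. Pointwise deviations can thus be amplified even though, by Theorem 1, the time integral of $\varphi$ cannot.

Our theorems do not cover finite numbers of neurons, excitatory or electrical coupling, or initial voltages correlated with the currents. It also remains open to characterize all densities $g$ for which every inhibitory network is globally asynchronous. Theorems 2 and 4 give two sufficient conditions and a necessary one.
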